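# Approximate map seeking over Lie groups: a square-root law for semisimple groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The map-seeking circuit searches for a transformation relating two patterns at a cost per iteration which is the sum, rather than the product, of the sizes of its layers. It may select a wrong transformation. We ask how much of the saving is compatible with a global guarantee. Let a fixed Lie group of dimension $D$ act smoothly on patterns with $n^d$ pixels, so that exhaustive search of a fixed compact range examines about $n^D$ transformations. We give a randomized algorithm which, for arbitrary patterns, attains the best normalized correlation in the range up to an additive error $\epsilon$, or correctly reports that this correlation is at most $\epsilon$. After near-linear preprocessing of each pattern it uses $n^{D-r/2}(\epsilon^{-1}\log n)^{O(1)}$ real arithmetic operations, where $r$ is the $G$-stable rank of the Lie bracket. For semisimple groups $r=D$. Thus plane projective transformations are searched with exponent $4$ instead of $8$, and rotations of a volume with exponent $3/2$ instead of $3$. Under the randomized strong exponential time hypothesis the exponent is optimal for rotations of a volume and for every reductive group acting on itself, and for an arbitrary group acting on itself it cannot be lowered below $D-r$.

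**Key words:** Map seeking circuits, image registration, Lie groups, tensor rank, fine-grained complexity.

## 1 Introduction

In a transformation-discovery problem one is given two patterns and a family of transformations, and one looks for the member of the family which brings the patterns into the best agreement. Arathorn's map-seeking circuit (MSC) [1] factors the family into layers, superposes the maps in each layer and gradually culls them. Gedeon and Arathorn [2] studied when this process arrives at a decision, and Harker, Vogel and Gedeon [3] studied related optimization problems. The decision need not be correct, since the right map can be culled along the way [1, 4]. This leaves the question behind the circuit unanswered: can the best transformation be found without paying for the product of the layers?

Suppose that the patterns have $n$ pixels on a side and the family has $D$ parameters. There are then about $n^D$ distinguishable transformations. Fourier methods speed up the evaluation of all their correlations [5, 6], but still visit each of them. Exact combinatorial matching enumerates an even larger set [7]. Korman, Reichman and Tsur [8] approximate the best affine match of arbitrary images from few pixels, but their search remains exhaustive. Faster methods with guarantees assume smooth images [9] or a favourable correlation landscape [10]. General algorithms for approximate closest pairs [11] save a power which tends to zero with the permitted error. To our knowledge no published algorithm for plane projective transformations, the most general maps between two views of a flat object, saves a power of $n$ independent of the error on arbitrary images.

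We obtain such a saving for every Lie group whose Lie algebra is not abelian, and for every smooth action of it. The size of the saving is a tensor rank of the Lie bracket. We use a coarse layer and a fine layer with about $n^{D/2}$ maps each. For a semisimple group the cost of the whole search, with an additive guarantee on the result, is essentially the sum of these two numbers. The reason is an uncertainty principle. Patterns which leave many fine maps in contention have concentrated spectra, and non-commuting coarse maps move such spectra apart.

Conditional lower bounds show that the rank of the bracket is the right quantity. For a group acting on itself it determines the best possible saving in the exponent up to a factor of two, and determines it exactly when the group is reductive.

## 2 Results

Let $G$ be a Lie group of dimension $D\ge1$, with Lie algebra $\mathfrak g$, acting smoothly on a manifold of dimension $d$. Fix a coordinate chart which contains the closure of $Q_d:=[-\frac12,\frac12)^d$. A *pattern* is a real function which vanishes outside $Q_d$ and is constant on each of $n^d$ equal pixels, $n\geq 2$. The *correspondence* between an input pattern $I$ and a memory pattern $M$ is

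$$c(g):=\langle T_gI,M\rangle,\qquad T_gI(x):=|\det g'(x)|^{1/2}\,I(gx),\tag{1}$$

where $T_gI(x)=0$ if $gx\notin Q_d$. Inner products and norms of patterns are those of $L^2$, so $|c(g)|\le\|I\|\|M\|$.

The search range $\mathcal T\subset G$ is a fixed finite union of sets $g_0\exp(K)$, where $K\subset\mathfrak g$ is a closed cube centered at $0$ near which $\exp$ is a diffeomorphism. Every compact subset of $G$ lies in such a range, and a compact group is itself one. Put $c^*:=\max_{\mathcal T}c$. An *$\epsilon$-solution* is either an element $g\in G$ with

$$c(g)\ge c^*-\epsilon\|I\|\|M\|,$$

or the answer "no match", which is permitted only if $c^*\le\epsilon\|I\|\|M\|$.

We count operations on real numbers. Arithmetic, comparisons, elementary functions, uniform random numbers, and evaluations of the group operations, the action and their first derivatives on fixed compact sets have unit cost. Rounding and transcendental functions are applied only to numbers of size polynomial in $n/\epsilon$. The notation $\tilde O$ hides a factor $(\epsilon^{-1}\log n)^{O(1)}$, with constants depending only on $G$, the action and $\mathcal T$.

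The bracket defines a trilinear form $\Gamma(\xi,X,Y):=\xi([X,Y])$ on the complexification of $\mathfrak g^*\times\mathfrak g\times\mathfrak g$. A choice of a basis in each of the three factors turns $\Gamma$ into an array $\Gamma_{ijl}$, which can be flattened into a $D\times D^2$ matrix in three ways, $\Gamma_{(1)},\Gamma_{(2)},\Gamma_{(3)}$. Set

$$r:=\sup_{\text{bases}}\ \min_{s=1,2,3}\ \frac{\sum_{i,j,l}|\Gamma_{ijl}|^2}{\|\Gamma_{(s)}\|_{\rm op}^2},\tag{2}$$

and $r:=0$ if $\Gamma=0$. This is the *$G$-stable rank* of $\Gamma$, introduced by Derksen [12]. It is at most $D$, and it is at least $1$ unless $\mathfrak g$ is abelian. Our main result is the following.

**Theorem 2.1** *For every fixed $G$, smooth action and range $\mathcal T$ there is a randomized algorithm with the following property. Given $0<\epsilon<1/2$, it preprocesses arbitrary patterns $I$ and $M$, separately, in time $\tilde O(n^d)$. It then finds an $\epsilon$-solution, with probability at least $1-1/n$, in time*

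$$\tilde O\big(n^{D-r/2}\big).$$

*A returned transformation has the form $g\exp X$ with $g\in\mathcal T$ and $|X|\le n^{-1/2}$.*

We call the second bound the *matching time*.

**Corollary 2.2** *If $\mathfrak g=\mathfrak s\oplus\mathfrak z$ is reductive, with $\mathfrak s$ semisimple and $\mathfrak z$ central, then $r=\dim\mathfrak s$. In particular the matching time for a semisimple group is $\tilde O(n^{D/2})$.*

The randomized strong exponential time hypothesis (SETH, compare [13]) says that there is no $\eta>0$ such that, for every $k$, $k$-SAT on $N$ variables can be solved with bounded error in time $O(2^{(1-\eta)N})$. We take it in the same machine model as the matching algorithm.

**Theorem 2.3** *Assume SETH, and let $\mathcal T$ contain a neighbourhood of the identity. Suppose that an algorithm preprocesses $I$ and $M$ separately in time polynomial in $n/\epsilon$, and then finds an $\epsilon$-solution with probability at least $2/3$ in time $\tilde O(n^{\theta'})$, $\theta'\ge 0$.*

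**(a)** *If $G$ acts on itself by left multiplication, then $\theta'\ge D-r$. If in addition $\mathfrak g$ is reductive, then $\theta'\ge D-r/2$.*

**(b)** *If $G=SO(3)$ acts on $\mathbb R^3$ by rotations, then $\theta'\ge3/2$.*

The proof of Theorem 2.1 runs as follows. Write a transformation as $g\exp X$ with $|X|\le n^{-1/2}$. The fine maps $\exp X$ commute at pixel accuracy, so for fixed $g$ the correspondence is a Fourier integral in $X$. This scale is familiar from the quantitative orbit method [14]. We cull boxes of fine maps from large to small, in the manner of the searches for large Fourier coefficients of Goldreich and Levin [15] and Kushilevitz and Mansour [16]. A box survives only if it receives support from $D$ linearly independent regions of frequency space. The idea of reducing to independent regions comes from Bourgain and Guth [17]; here the regions are produced by a variational argument (Lemma 3.4).

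The central step, Theorem 3.5, bounds the average number of survivors. It uses several independent copies of the coarse map to obtain a non-degenerate change of variables, in the spirit of Christ's method [18]. Invariant theory then bounds the Jacobian from below in terms of $r$.

Here are some instances of Corollary 2.2, with factors $(\epsilon^{-1}\log n)^{O(1)}$ omitted.

| Transformations | $d$ | Exhaustive search | Matching time |
|---|---|---|---|
| projective maps of the plane | 2 | $n^8$ | $n^4$ |
| Möbius maps of the plane | 2 | $n^6$ | $n^3$ |
| rotations of a calibrated camera | 2 | $n^3$ | $n^{3/2}$ |
| rotations of a volume | 3 | $n^3$ | $n^{3/2}$ |
| projective maps of space | 3 | $n^{15}$ | $n^{15/2}$ |

The first line applies to the recognition of a solid object, the leading example of [2]. Two pinhole views from the same point differ by a projective map. Hence $V$ rendered views of a model can be matched to an image from an uncalibrated camera in time $\tilde O(Vn^4)$ rather than $\tilde O(Vn^8)$.

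## 3 Proof of the main results

We first formulate a statement about a single coarse map, Theorem 3.1. Section 3.1 puts the correspondence into the form which it requires. Sections 3.2 and 3.3 describe the test used for culling, and sections 3.4 and 3.5 bound the number of survivors. The upper bounds are assembled in section 3.6, and Theorem 2.3 is proved in section 3.7.

The letter $C$ denotes constants depending only on $G$, the action and $\mathcal T$. We write $e(s):=e^{2\pi is}$, identify $\mathfrak g$ and $\mathfrak g^*$ with $\mathbb R^D$, and denote the coadjoint action by $g\xi:=\xi\circ\mathrm{Ad}_{g^{-1}}$. Let $dg$ be the probability measure on $\mathcal T$ obtained by choosing one of its cubes and then a uniform point of that cube.

Let $B\ge1$, $0<\kappa<1/10$ and $\Lambda\ge\max(C,1/\kappa,\log B)$, with $C$ sufficiently large. Consider a probability density $\nu$ on $\mathbb R^D$, complex random variables $w(g,\xi)$, and the function

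$$f(g,t):=\operatorname{Re}\int\mathbb E\,w(g,\xi)\,e(t\cdot\xi)\,\nu(\xi)\,d\xi,\qquad g\in\mathcal T,\ t\in\mathbb R^D.\tag{3}$$

We call $f$ *admissible* if the following conditions hold.

- **(A1)** The density $\nu$ is supported in $|\xi|\le B$ and is constant on the cubes $z+Q_D$, $z\in\mathbb Z^D$. Its nonzero values are given in a list.
- **(A2)** Each $w(g,\xi)$ can be sampled in time $\Lambda$, and $\int\mathbb E|w(g,\xi)|^2\nu(\xi)\,d\xi\le1$.
- **(A3)** There is a bounded positive function $a$ with $\int a\le\Lambda$ such that $\mathbb E|w(g,\xi)|^2\nu(\xi)\le a(g\xi)$ for all $g$ and $\xi$.
- **(A4)** $|f(g,t)|\le\kappa$ whenever $|t|\ge1$.

**Theorem 3.1** *Let $f$ be admissible. After a randomized preparation of cost $B^D\Lambda^C$ one can compute, for any given $g\in\mathcal T$, a point $t_g$ such that*

$$f(g,t_g)\ge\sup_tf(g,t)-8\kappa$$

*with probability at least $0.9$. The expected cost of computing $t_g$, averaged with respect to $dg$, is at most $B^{D-r}\Lambda^C$.*

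### 3.1 The fine layer

Normalize $\|I\|=\|M\|=1$ and let $\gamma>0$ be small. After subdividing the pixels we may assume $n\ge\gamma^{-2}$. Put $h:=\lfloor\gamma\sqrt n\rfloor/n$, so that $\gamma^2/4\le nh^2\le\gamma^2$.

**Lemma 3.2** *Separate preprocessing of $I$ and $M$ in time $n^d(\gamma^{-1}\log n)^C$ yields an admissible $f$ with $\kappa=C\gamma$, $B=C\gamma^{-2}\sqrt n$ and $\Lambda=\gamma^{-2D-1}\log n$. There are a constant $0<c_0\le1$ and a function $\chi$ such that*

1. *$|f(g,t)|\le\kappa$ for $|t|\ge\gamma$;*
2. *$0\le\chi(t)\le1$ and $|f(g,t)-c_0\chi(t)\,c(g\exp(ht/\gamma))|\le\kappa$ for $|t|\le\gamma$;*
3. *$\chi(t)\ge1-\kappa$ for $|t|\le\gamma^3$.*

*Proof.* **Blocks.** Tile $\mathbb R^d$ by cubes $S$ of side $h$ aligned with the pixels, and let $x_S$ be their centers. Let $M_S$ be the restriction of $M$ to $S$, and $I_S$ the restriction of $I$ to the concentric cube of side $C_1h$, where $C_1$ is a large odd constant. Translate both by $-x_S$. Then $\sum\|M_S\|^2=1$ and $\sum\|I_S\|^2\le C$.

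Fix $g\in\mathcal T$ and let $|X|\le h$. A block meeting $Q_d$ contributes to $c(g\exp X)$ only if $gx_S$ lies in the chart within distance $Ch$ of $Q_d$. Call such blocks *visible*. For a visible $S$ let $S'$ be the block containing $gx_S$, and put $L:=g'(x_S)$ and $b_S:=L^{-1}(gx_S-x_{S'})$. By compactness $L$ and $L^{-1}$ are bounded, and $S\mapsto S'$ is at most $C$-to-one. If $v_X$ is the vector field generated by $X$, Taylor's formula gives

$$g\exp(X)x=x_{S'}+L\big(x-x_S+b_S+v_X(x_S)\big)+O(h^2),\qquad x\in S.\tag{4}$$

The Jacobian determinant of the left side is $(1+O(h))\det L$.

Dropping the remainder in (4) changes the value of $I$ only when both the old and the new point lie within $Ch^2$ of a pixel boundary. Such points fill a fraction at most $Cnh^2\le C\gamma^2$ of each pixel. The change therefore has norm at most $C\gamma\|I_{S'}\|$ in $L^2(S)$.

Define $\mu(x,\zeta)\in\mathfrak g^*$ by $\mu(x,\zeta)\cdot X:=\zeta\cdot v_X(x)$. The Cauchy–Schwarz inequality and Plancherel's theorem give

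$$c(g\exp X)=\sum_{S\text{ visible}}|\det L|^{-1/2}\int\hat I_{S'}(L^{-T}\zeta)\,e(\zeta\cdot b_S)\,\overline{\hat M_S(\zeta)}\,e\big(\mu(x_S,\zeta)\cdot X\big)\,d\zeta+O(\gamma).\tag{5}$$

**Tables.** Choose $\Delta\in(\gamma/2h,\gamma/h]$ with $n/\Delta$ a power of two. Let $F_S$ and $H_S$ be the step functions obtained from $\hat I_S$ and $\hat M_S$ by rounding $\zeta$ to $\Delta\mathbb Z^d$ and discarding the grid points with $|\zeta|_\infty>n/\gamma^2$. We claim that the relative error in $L^2$ is $O(\gamma)$.

Since $\|\partial^\alpha\hat I_S\|\le(Ch)^{|\alpha|}\|I_S\|$, the Taylor series bounds the rounding error by $(e^{Ch\Delta}-1)\|I_S\|$. Further,

$$|\hat I_S(\zeta)|=p(\zeta)\prod_i\Big|\frac{\sin(\pi\zeta_i/n)}{\pi\zeta_i/n}\Big|,$$

where $p$ is $n$-periodic and $\int_{[0,n]^d}p^2=\|I_S\|^2$. So the discarded part has squared norm at most $C\gamma^2\|I_S\|^2$. The same holds for $M_S$.

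Thus (5) remains valid with $F,H$ in place of $\hat I,\hat M$. Each table has $O((nh/\gamma^3)^d)$ entries and is computed by a zero-padded fast Fourier transform. There are $O(h^{-d})$ tables.

**Frequencies.** Let $\mathcal H:=\sum\|H_S\|^2=1+O(\gamma)$. Draw $(S,\zeta)$ with density $|H_S(\zeta)|^2/\mathcal H$. Let $z(S,\zeta)\in\mathbb Z^D$ be a lattice point nearest to $(h/\gamma)\mu(x_S,\zeta_0)$, where $\zeta_0$ is the rounded value of $\zeta$. Then

$$z(S,\zeta)=(h/\gamma)\,\mu(x_S,\zeta)+O(1).\tag{6}$$

Put $\ell:=\lceil\gamma^{-2}\rceil$ and $\xi:=z(S,\zeta)+o-o'+u$, where $o,o'$ are uniform in $\{1,\dots,\ell\}^D$, $u$ is uniform in $Q_D$, and all draws are independent. Let $\nu$ be the density of $\xi$. Let $w(g,\xi)$ have the conditional law, given $\xi$, of

$$c_0\mathcal H\,|\det L|^{-1/2}F_{S'}(L^{-T}\zeta)\,e(\zeta\cdot b_S)/H_S(\zeta),$$

with the value $0$ when $S$ is not visible.

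To sample $w$, sort in advance the triples $(S,\zeta_0,o-o')$ by the value of $z+o-o'$ and store their cumulative probabilities. This involves $M$ only. A sample then costs a binary search and a table lookup. Hence (A1) and (A2) hold if $c_0$ is a small constant.

The characteristic function of $o-o'+u$ is

$$\chi(t)=\prod_{i=1}^D\frac{\sin\pi t_i}{\pi t_i}\Big(\frac{\sin\pi\ell t_i}{\ell\sin\pi t_i}\Big)^2.$$

It lies in $[0,1]$ for $|t|\le\gamma$, and it satisfies $|\chi(t)|\le1/(\pi\ell|t|_\infty)$ and $\chi(t)\ge1-C\ell|t|$. Together with (5) and (6), taken at $X=ht/\gamma$, this proves statements 1–3 and (A4).

**The majorant.** Put $\zeta':=L^{-T}\zeta$. The identity $v_X(gx)=g'(x)\,v_{\mathrm{Ad}_{g^{-1}}X}(x)$ gives $g\mu(x_S,\zeta)=\mu(gx_S,\zeta')$. If $F_{S'}(\zeta')\ne0$, then $|\zeta'|\le Cn/\gamma^2$. Since $|gx_S-x_{S'}|\le Ch$, it follows that

$$g\xi=(h/\gamma)\,\mu(x_{S'},\zeta')+O(\gamma^{-2}).$$

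The density of $o-o'+u$ is at most $1$. Therefore $\mathbb E|w(g,\xi)|^2\nu(\xi)\le a(g\xi)$ for

$$a(\eta):=C\sum_{S'}\int|F_{S'}(\zeta')|^2\,\mathbf 1\big[\,|\eta-(h/\gamma)\mu(x_{S'},\zeta')|\le C\gamma^{-2}\big]\,d\zeta'+e^{-|\eta|^2},$$

where the sum is over all blocks with $F_{S'}\neq0$. This function is independent of $g$, bounded and positive, and $\int a\le C\gamma^{-2D}$. □

### 3.2 An ordering property

For the proof of Theorem 3.1 set

$$\lambda:=\Lambda^{-3},\qquad\delta:=\lambda^{2D^2+2}.$$

Let $k_0$ and $k_1$ be the least powers of two with $k_0\ge\delta^{-2}$ and $k_1\ge Bk_0$. Let $\rho\le1/(2D)$ be a small constant, to be fixed in section 3.4.

A *frame* is an invertible matrix $\Xi$ with columns $\xi_1,\dots,\xi_D$ of length at most $B$. It determines the regions $\Omega_i:=\xi_i+\rho\,\Xi Q_D$. For a power of two $k\le k_1$, divide $\Omega_i$ into $k^D$ translates of $(\rho/k)\Xi Q_D$, the *cells* of level $k$. Define

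$$f_\omega(g,t):=\int_\omega\mathbb E\,w(g,\xi)\,e(t\cdot\xi)\,\nu(\xi)\,d\xi,\qquad U_i^k(g,t):=\sum_{\omega\subset\Omega_i}|f_\omega(g,t)|,$$

where the sum is over cells of level $k$. A *box* of level $k$ is a translate of $R_k:=\delta k\,\Xi^{-T}Q_D$.

The next lemma replaces the ordering property of superpositions used by the MSC. It says that one inexpensive test speaks for a whole box.

**Lemma 3.3**

1. *If $t-t'\in\overline{R_k}$, then $|U_i^k(g,t)-U_i^k(g,t')|\le\delta$.*
2. *After a preparation of cost $B^D\Lambda^C$ for the frame, any value $U_i^k(g,t)$ or $f(g,t)$ can be estimated within $\delta$, with failure probability $p<1/2$, in time $\Lambda^C\log(1/p)$.*

*Proof.* If $\xi_\omega$ is the center of $\omega$ and $\xi\in\omega$, then $|(t-t')\cdot(\xi-\xi_\omega)|\le D\rho\delta/4$. Since $\int|\mathbb Ew|\,\nu\le1$, the first statement follows.

A cell of level $k_1$ has diameter at most $1$, so it consists of boundedly many polytopes on which $\nu$ is constant. Compute the masses of these cells and add them up through the levels. We can then sample from $\nu$, and from $\nu$ conditioned on any cell, in time $O(\log k_1)$.

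Draw $\xi$ from $\nu$. If $\xi\notin\Omega_i$, record $0$. Otherwise draw $m$ further points from the cell of $\xi$, sample $w$ at each, and record the modulus of the mean of the numbers $w\,e(t\cdot\xi)$. By (A2) the recorded value has second moment at most $1$. Its expectation differs from $U_i^k$ by at most

$$\sum_\omega\nu(\omega)\big(\mathbb E[\,|w|^2\mid\xi\in\omega]/m\big)^{1/2}\le m^{-1/2}.$$

Take $m=\lceil C\delta^{-2}\rceil$, average $m$ recorded values, and take the median of $O(\log(1/p))$ such averages. The value $f(g,t)$ is estimated from (3) by a median of averages in the same way. □

### 3.3 Frames which detect the maximum

The maximum of $f(g,\cdot)$ may be produced by frequencies close to a subspace. In that case it is attained, approximately, on a long set. The next lemma shows that a random frame adapts to this shape.

**Lemma 3.4** *Fix $g$ with $f^*:=\sup_tf(g,t)>5\kappa$, and let $t^*$ be a maximizer, so that $|t^*|<1$. Draw the columns of $\Xi$ independently from $\nu$. With probability at least $\delta^{2D}$ both of the following hold.*

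1. *$U_i^k(g,t^*)\ge9\delta$ for all $i$ and all levels $k\ge k_0$.*
2. *The set of $t\in t^*+R_{k_0}$ with $f(g,t)\ge f^*-4\kappa$ has volume at least $\delta^{D+1}|2R_{k_0}|$.*

*Proof.* Let $\sigma$ be the signed measure with density $\operatorname{Re}(\mathbb Ew\,e(t^*\cdot\xi))\,\nu$. By (A2), $|\sigma|(E)\le\nu(E)^{1/2}$ for every set $E$. Let $Z$ be a standard Gaussian vector. For a real matrix $P$ put

$$m(P):=\mathbb Ef(g,t^*+PZ)=\int e^{-2\pi^2|P^T\xi|^2}d\sigma(\xi).$$

Choose $P$ to maximize $m(P)+\lambda\log|\det P|$ subject to $\|P\|\le1/\kappa$.

The function $f(g,\cdot)$ is $2\pi B$-Lipschitz. Comparison with the matrix $\kappa(2\pi B\sqrt D)^{-1}\mathrm{Id}$ gives

$$m(P)\ge f^*-\kappa-\lambda D\log(CB/\kappa^2)\ge f^*-2\kappa>3\kappa.\tag{7}$$

If $\|P\|=1/\kappa$, then $|t^*+PZ|<1$ has probability at most $\kappa$, and (A4) gives $m(P)\le2\kappa$. So the constraint is not active.

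Let $\sigma'$ be the image of $\sigma$ under $\xi\mapsto2\pi P^T\xi$. For a unit vector $u$, differentiation along $P(\mathrm{Id}+s\,uu^T)$ at $s=0$ gives

$$\int\phi_u\,d\sigma'=\lambda,\qquad\phi_u(y):=(u\cdot y)^2e^{-|y|^2/2}.\tag{8}$$

Put $\tau:=\lambda^{2D}$, $\psi(y):=\max(0,1-|y|/\tau)$ and $b:=(\psi*\sigma')/\int\psi$. Then $\int|b|\le1$. Since $|\nabla\phi_u|\le3$, we have $\int\phi_ub\ge\lambda-3\tau\ge3\lambda/4$. The set where $\phi_u<\lambda/4$ contributes at most $\lambda/4$, and $\int\phi_u\le C$. Hence there is a point $y$ with

$$\phi_u(y)\ge\lambda/4,\qquad(\psi*\sigma')(y)\ge\lambda\tau^D/C\ge10\delta.\tag{9}$$

The first inequality implies $|u\cdot y|\ge\lambda$ and $|y|\le1/\lambda$. Apply this $D$ times, each time with $u$ orthogonal to the points already found. The resulting matrix $Y=(y_1,\dots,y_D)$ satisfies

$$|\det Y|\ge\lambda^D/C,\qquad\|Y\|\le C/\lambda,\qquad\|Y^{-1}\|\le C\lambda^{1-2D}.\tag{10}$$

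Let $E_i:=\{\xi:|2\pi P^T\xi-y_i|\le\tau\}$. By (9), $\nu(E_i)\ge\delta^2$. So with probability at least $\delta^{2D}$ we have $\xi_i\in E_i$ for all $i$. Assume this. Since $\tau\|Y^{-1}\|\le C\lambda$, the matrix $Y':=2\pi P^T\Xi$ also satisfies (10). For $\xi\in E_i$ we get $|\Xi^{-1}(\xi-\xi_i)|\le2\tau\|Y'^{-1}\|<\rho/2$, so $E_i\subset\Omega_i$.

The function $\psi(2\pi P^T\xi-y_i)$ takes values in $[0,1]$ and is supported in $E_i$. On a cell of level $k\ge k_0$ it varies by at most $C/(\lambda\tau k)\le\delta$. Thus (9) gives

$$10\delta\le\sum_{\omega\subset\Omega_i}|\sigma(\omega)|+\delta\le U_i^k(g,t^*)+\delta,$$

which is the first statement.

By (7) and Markov's inequality, with probability at least $1/4$ both $f(g,t^*+PZ)\ge f^*-4\kappa$ and $|Z|\le2\sqrt D$. For such $Z$ we have $|\Xi^TPZ|\le C/\lambda$, so $PZ\in R_{k_0}$. The set in the second statement therefore has volume at least

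$$|\det P|/4\ge\lambda^D/(C|\det\Xi|).$$

Since $|2R_{k_0}|\le(4/\delta)^D/|\det\Xi|$, the statement follows. □

### 3.4 The set of survivors

Let $\mathcal L(\xi)$ be the matrix with $Y^T\mathcal L(\xi)X=\xi([X,Y])$. For any real $D\times D$ matrix $\Xi$ and vectors $u_{jl}\in\mathbb R^D$ form the block matrix

$$\mathbb L(\Xi,u):=\big(\mathcal L(\Xi u_{jl})\big)_{j,l=1}^D.$$

Define $J(\Xi)\ge1$ by letting $J(\Xi)^D$ be the largest modulus of a minor, of any size, of $\mathbb L(\Xi,u)$ with all $u_{jl}\in[-1,1]^D$. The empty minor is $1$.

**Theorem 3.5** *If the constant $\rho$ is small enough, then for every frame and every level $k$*

$$\int_{\mathcal T}\Big|\big\{t\in[-2,2]^D:\ \min_iU_i^k(g,t)\ge\delta\big\}\Big|\,dg\le\frac{\Lambda^C}{J(\Xi/k)}.$$

The proof uses two facts about a fixed family of subsets of $\mathbb R^s$ definable in $\mathbb R_{\rm an}$, that is, by means of polynomials and real analytic functions restricted to compact cubes.

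- **(O1)** The number of isolated points of a member of the family is bounded [19].
- **(O2)** Any $m$ members of the family divide $\mathbb R^s$ into $O(m^s)$ nonempty Boolean atoms [20].

*Proof.* Cover $\mathcal T$ by boundedly many sets $\{g_0\exp y:y\in[-\rho,\rho]^D\}$, and put $w=0$ outside $\mathcal T$. It suffices to treat one of these sets, with the measure $dy$. After replacing $a$ by $a(g_0\,\cdot)$, the majorant in (A3) is $a(\exp(y)\xi)$, and $\int a\le C\Lambda$. Write $v(y)$ for the volume in the statement, and $J:=J(\Xi/k)$.

If $\xi(y)=\exp(-y)\eta$, then

$$\partial\xi/\partial y=\mathcal L(\xi)N(y),\tag{11}$$

where $N(y)$ is an analytic matrix function, independent of $\eta$, with $N(0)=\mathrm{Id}$.

**Step 1. Choice of a minor.** Take a minor which attains $J^D$, and let $s$ be its size. Suppose that it uses the rows $\mathsf R_j\subset\{1,\dots,D\}$ of block row $j$ and the columns $\mathsf C_l$ of block column $l$. Let $\Pi(u,N_1,\dots,N_D)$ be the same minor of

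$$\mathbb L(\Xi/k,u)\operatorname{diag}(N_1,\dots,N_D).$$

This is a polynomial of bounded degree. By the Cauchy–Binet formula it is at most $CJ^D$ on any fixed bounded set, and hence so is its gradient.

A polynomial of degree at most $D^2$ in $u$ is determined by its values on the grid $\{1,\dots,D^2+1\}^{D^3}$. By equivalence of norms there is a grid point $u^0$ with $|\Pi(u^0,\mathrm{Id},\dots,\mathrm{Id})|\ge J^D/C$. Consequently

$$|\Pi|\ge J^D/C\quad\text{within distance }1/C\text{ of }(u^0,\mathrm{Id},\dots,\mathrm{Id}).\tag{12}$$

These constants depend only on $D$.

For each $(i,j,l)$ create $(u^0_{jl})_i$ *slots* of type $i$ in row $j$ and column $l$. The number of slots is bounded. Place in each slot $\alpha$ a frequency $\xi_\alpha\in\Omega_{i(\alpha)}$, where $i(\alpha)$ is its type. The frequencies in position $(j,l)$ then add up to $\Xi u_{jl}$ with $|u_{jl}-u^0_{jl}|\le C\rho$. We fix $\rho$ so small that (12) applies to all such $u$ and all $N_l=N(y_l)$ with $y_l\in[-\rho,\rho]^D$.

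For each row $j$, add the frequencies in that row and keep the coordinates in $\mathsf R_j$. Together these numbers form a vector $Z\in\mathbb R^s$.

**Step 2. A density bound.** Let $\Sigma_l(y)$ be the slice of $[-\rho,\rho]^D$ through $y$ along the coordinates in $\mathsf C_l$. It carries Lebesgue measure of dimension $|\mathsf C_l|$, or a unit mass if $\mathsf C_l$ is empty. Assign to each slot a cell $\omega_\alpha\subset\Omega_{i(\alpha)}$ of level $k$ with $\nu(\omega_\alpha)>0$. Let $\boldsymbol\omega_l$ be the assignment in column $l$. With $\alpha$ ranging over that column, define

$$W_l\big(y;(\xi_\alpha)\big):=\int_{\Sigma_l(y)}\prod_\alpha a(\exp(y')\xi_\alpha)\,dy',$$

$$m_l(y;\boldsymbol\omega_l):=\int\mathbf 1\big[\exists\,y'\in\Sigma_l(y):\ \exp(-y')\eta_\alpha\in\omega_\alpha\text{ for all }\alpha\big]\prod_\alpha a(\eta_\alpha)\,d\eta_\alpha.$$

Both depend on $y$ only through its slice, and $0<W_l<\infty$.

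For fixed $\eta$, the cells containing the points $\exp(-y')\eta_\alpha$ are determined by $O(k)$ inequalities in $y'$, all from one definable family. By (O2) at most $Ck^{|\mathsf C_l|}$ assignments occur on a slice. Thus

$$\sum_{\boldsymbol\omega_l}m_l(y;\boldsymbol\omega_l)\le\Lambda^Ck^{|\mathsf C_l|}.\tag{13}$$

We claim that every nonnegative $\psi$ with $\|\psi\|_{L^2(\mathbb R^s)}=1$ satisfies

$$\int_{\prod\omega_\alpha}\psi(Z)^2\prod_lW_l\ \prod_\alpha d\xi_\alpha\le Ck^{-s}J^{-D}\prod_lm_l.\tag{14}$$

To see this, write each $W_l$ as an integral over $y_l\in\Sigma_l(y)$, and substitute $\xi_\alpha=\exp(-y_l)\eta_\alpha$ in column $l$. These substitutions have bounded determinants. Fix all the $\eta_\alpha$. Then $(y_1,\dots,y_D)\mapsto Z$ is a map between spaces of dimension $s$.

On the set where every $\xi_\alpha$ lies in $\omega_\alpha$, its Jacobian is $k^s\Pi$ by (11), and so has modulus at least $k^sJ^D/C$ by (12). Each point of this set is isolated in its fibre. By (O1) the map is at most $C$-to-one there. The integral of $\psi(Z)^2$ over the set is therefore at most $Ck^{-s}J^{-D}$. The set is empty unless the indicator in the definition of $m_l$ equals $1$ for every $l$. Integration against $\prod a(\eta_\alpha)$ proves (14).

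**Step 3. Products of cell correlations.** Put $\tilde f_\omega:=\nu(\omega)^{-1/2}f_\omega$ and $\nu_\omega:=\nu\mathbf 1_\omega/\nu(\omega)$. By (A3), the Fourier transform of $\tilde f_{\omega_\alpha}$ in $t$ has modulus at most

$$p_\alpha(\xi):=\big(a(\exp(y)\xi)\,\nu_{\omega_\alpha}(\xi)\big)^{1/2}.$$

The transform of a product is the convolution of the transforms. In row $j$ apply Plancherel's theorem in the coordinates of $t$ which belong to $\mathsf R_j$, and bound the oscillating factor in the other coordinates by $1$. By duality in $L^2(\mathbb R^s)$,

$$\prod_j\Big\|\prod_{\alpha\text{ in row }j}\tilde f_{\omega_\alpha}\Big\|_{L^2([-2,2]^D)}\le C\sup_\psi\int\psi(Z)\prod_\alpha p_\alpha(\xi_\alpha)\,d\xi_\alpha,$$

with $\psi$ as in (14). Multiply and divide the integrand by $\prod_lW_l^{1/2}$. The Cauchy–Schwarz inequality and (14) give

$$\prod_j\Big\|\prod_{\alpha\text{ in row }j}\tilde f_{\omega_\alpha}\Big\|^2_{L^2([-2,2]^D)}\le Ck^{-s}J^{-D}\prod_lm_l\,q_l,\tag{15}$$

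where

$$q_l(y;\boldsymbol\omega_l):=\int\frac1{W_l}\prod_{\alpha\text{ in column }l}p_\alpha(\xi_\alpha)^2\,d\xi_\alpha.$$

The weight $W_l$ cancels when $q_l$ is integrated over a slice:

$$\int_{\Sigma_l(y)}q_l(y';\boldsymbol\omega_l)\,dy'=\prod_\alpha\int\nu_{\omega_\alpha}=1.$$

Hence, by (13), the function $S_l(y):=k^{-|\mathsf C_l|}\sum_{\boldsymbol\omega_l}m_lq_l$ satisfies $\int S_l\,dy\le\Lambda^C$.

**Step 4. Summation.** Let $V_i^2:=\sum_{\omega\subset\Omega_i}|\tilde f_\omega|^2$. The Cauchy–Schwarz inequality gives $U_i^k\le V_i$. Sum (15) over all assignments of cells and use $s=\sum_l|\mathsf C_l|$. We obtain

$$\delta^Cv(y)^D\le\prod_j\int_{[-2,2]^D}\prod_{\alpha\text{ in row }j}V_{i(\alpha)}^2\,dt\le CJ^{-D}\prod_lS_l(y).$$

Thus $v(y)\le C\delta^{-C}J^{-1}\sum_lS_l(y)$, and integration in $y$ finishes the proof. □

### 3.5 The rank of the bracket

For complex matrices $A_1,A_2,A_3$ let $\Gamma[A_1,A_2,A_3]$ denote the form $\Gamma(A_1\cdot,A_2\cdot,A_3\cdot)$.

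**Lemma 3.6** *If $\|A_1\|,\|A_2\|,\|A_3\|\le1$ and $\|\Gamma[A_1,A_2,A_3]\|\le s$, where $s>0$, then*

$$|\det A_1\det A_2\det A_3|\le Cs^r.$$

*Proof.* We may assume that $r>0$ and that the matrices are invertible. Fix $0<r'<r$ and choose bases for which the minimum in (2) exceeds $r'$. Declare these bases orthonormal. After division by a constant depending on $r'$, the matrices are still contractions. By the singular value decomposition, and a unitary change of the bases, we may take them to be diagonal, with entries $e^{-x_i},e^{-y_j},e^{-z_l}\le1$.

The probability distribution $|\Gamma_{ijl}|^2/\|\Gamma\|^2$ has all its one-index marginals at most $1/r'$. Jensen's inequality gives

$$\|\Gamma[A_1,A_2,A_3]\|^2=\sum|\Gamma_{ijl}|^2e^{-2(x_i+y_j+z_l)}\ge\|\Gamma\|^2\,|\det A_1\det A_2\det A_3|^{2/r'}.$$

This proves the lemma with any $r'<r$ in place of $r$. The best bound in the lemma is a semialgebraic function of $s$, so it is asymptotic to a multiple of a power of $s$ as $s\to0$. The exponent is at least $r'$ for every $r'<r$, and hence at least $r$. □

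We next use a theorem of Derksen and Makam [21]. Let $SL_D(\mathbb C)\times SL_D(\mathbb C)$ act on tuples $\mathbf L=(L_i)$ of $D\times D$ matrices by $L_i\mapsto P'^TL_iP$. If $0$ is not in the closure of the orbit of $\mathbf L$, then $\det\sum_iK_i\otimes L_i\ne0$ for some $D\times D$ matrices $K_i$.

**Lemma 3.7** *Let $\Xi$ be a real matrix with $\|\Xi\|\le\sqrt DB$, and put $\Xi_+:=(\mathrm{Id}+\Xi\Xi^T)^{1/2}$. Then*

$$\det\Xi_+\le CB^{D-r}J(\Xi).$$

*Proof.* For tuples of length $D+D^2$ let $\Theta(\mathbf L)$ be the maximum of $|\det\sum K_i\otimes L_i|^{1/D^2}$ over real $K_i$ with entries in $[-1,1]$. This function is continuous, invariant and homogeneous of degree one. Following Kempf and Ness [22], consider the unit tuples which have the least norm in their orbit. They form a compact set, on which $\Theta$ does not vanish by the theorem just quoted. Every orbit closure contains a tuple of least norm. Hence the infimum of the norm on the orbit of any $\mathbf L$ is at most $C\Theta(\mathbf L)$.

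Apply this to the tuple which consists of $\mathcal L(\xi_1),\dots,\mathcal L(\xi_D)$, where the $\xi_i$ are the columns of $\Xi$, and the $D^2$ matrix units. Then $\sum K_i\otimes L_i$ is $\mathbb L(\Xi,u)$ plus a matrix with bounded entries. Expanding its determinant in minors gives $\Theta\le CJ(\Xi)^{1/D}$. So there are $P,P'$ of determinant one with

$$\|P'^T\mathcal L(\xi_i)P\|\le\vartheta,\qquad\|P\|\|P'\|\le\vartheta,\qquad\vartheta:=CJ(\Xi)^{1/D}.$$

We have $\Xi_+=\Xi_+^{-1}+\Xi\,(\Xi^T\Xi_+^{-1})$, and both $\Xi_+^{-1}$ and $\Xi^T\Xi_+^{-1}$ are contractions. Therefore $\|\Gamma[\Xi_+,P,P']\|\le C\vartheta$. Lemma 3.6 now applies to

$$A_1=\Xi_+/(2\sqrt DB),\qquad A_2=P/\|P\|,\qquad A_3=\|P\|P'/\vartheta$$

with $s=C/B$. It gives $B^{-D}\vartheta^{-D}\det\Xi_+\le CB^{-r}$. □

*Proof of Corollary 2.2.* The three flattenings have rank $\dim\mathfrak s$, so $r\le\dim\mathfrak s$. Choose a basis of a compact real form of $\mathfrak s\otimes\mathbb C$ which is orthonormal for the negative of the Killing form, and complete it by a basis of $\mathfrak z$. The structure constants are then totally antisymmetric, and $\sum_{j,l}\Gamma_{ijl}\Gamma_{i'jl}$ is the identity matrix on $\mathfrak s$. All three ratios in (2) equal $\dim\mathfrak s$. □

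### 3.6 Proof of Theorems 3.1 and 2.1

*Proof of Theorem 3.1.* Draw $\lceil10\delta^{-2D}\rceil$ independent frames with columns from $\nu$, and prepare them as in Lemma 3.3. Given $g$, carry out the following steps for each frame.

1. Start at level $k_1$ with the single box $R_{k_1}$, which contains $[-1,1]^D$.
2. At level $k$ retain a box if it meets $[-1,1]^D$ and the estimates of $U_1^k,\dots,U_D^k$ at its center are all at least $5\delta$.
3. If $k>k_0$, split each retained box into $2^D$ boxes of level $k/2$ and return to step 2.
4. For each retained box $t'+R_{k_0}$ draw $\lceil10\delta^{-D-1}\rceil$ uniform candidates from $t'+2R_{k_0}$.

Add one candidate with $|t|=1$. Estimate $f(g,\cdot)$ at all candidates, and let $t_g$ be the one with the largest estimate.

At most $K\le(B\Lambda)^C$ estimates can be requested. Give each the failure probability $1/(100K^2)$. The event that some estimate fails has probability at most $1/(100K)$, and it adds at most $\Lambda^C$ to the expected cost. From now on assume that all estimates are accurate.

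If $f^*\le5\kappa$, the added candidate has value at least $f^*-6\kappa$. Otherwise, with probability at least $1-e^{-10}$, some frame satisfies the conclusions of Lemma 3.4. For that frame the box containing $t^*$ is retained at every level, by Lemma 3.3. With probability at least $1-e^{-10}$, step 4 then produces a candidate of value at least $f^*-4\kappa$. In both cases $f(g,t_g)\ge f^*-8\kappa$.

It remains to count the retained boxes of level $k$. In each of them choose a point $t_0\in[-1,1]^D$. The ellipsoid

$$E:=\{t:|(\Xi/k)_+t|<\delta/2\}$$

lies in $R_k$ and in the unit ball, and has volume at least $\delta^D/(C\det(\Xi/k)_+)$. By Lemma 3.3, $\min_iU_i^k\ge2\delta$ on $t_0+E$. No point belongs to more than $3^D$ of these sets. By Theorem 3.5 and Lemma 3.7, the average number of retained boxes is at most

$$\Lambda^C\,\frac{\det(\Xi/k)_+}{J(\Xi/k)}\le\Lambda^CB^{D-r}.$$

There are at most $\Lambda^C$ frames and levels, and each retained box causes at most $\Lambda^C$ operations. □

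*Proof of Theorem 2.1.* The case of a zero pattern is trivial, so normalize both patterns. Apply Lemma 3.2 with $\gamma$ a small multiple of $\epsilon$, chosen so that $14\kappa\le c_0\epsilon$. Draw $C(\gamma^2h)^{-D}=\tilde O(n^{D/2})$ independent coarse maps $g$ from $dg$ and compute $t_g$ for each. By Theorem 3.1 the expected cost is

$$\tilde O\big(B^D+n^{D/2}B^{D-r}\big)=\tilde O\big(n^{D-r/2}\big).$$

With probability at least $0.99$, a fixed maximizer of $c$ in $\mathcal T$ equals $g\exp X$ for one of these $g$ and some $|X|\le\gamma^2h$. For this $g$, Lemma 3.2 gives $\sup_tf(g,t)\ge c_0c^*-2\kappa$. So $f(g,t_g)\ge c_0c^*-10\kappa$ with probability at least $0.9$.

Stop the computation at ten times the bound on its expected cost, and repeat it $O(\log n)$ times. Estimate $f$ within $\kappa$ at all the resulting pairs. Let $(g,t)$ be the pair with the largest estimate $\hat f$. With probability at least $1-1/n$,

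$$\hat f\ge c_0c^*-11\kappa,\qquad f(g,t)\ge\hat f-\kappa.$$

If $\hat f\le3\kappa$, answer "no match". Then $c^*\le14\kappa/c_0\le\epsilon$.

Otherwise $f(g,t)>2\kappa$, so $|t|<\gamma$. Return $\tilde g:=g\exp(ht/\gamma)$. By Lemma 3.2, $c_0\chi(t)c(\tilde g)\ge f(g,t)-\kappa>0$. Since $0\le\chi(t)\le1$, we conclude that $c(\tilde g)\ge c^*-13\kappa/c_0\ge c^*-\epsilon$. □

### 3.7 Proof of Theorem 2.3

We find a large set of transformations which commute at the relevant resolution, and encode truth assignments in it. We use a second description of $r$ from [12]. It is the minimum of $\sum x_i+\sum y_j+\sum z_l$ over all triples of bases and all nonnegative weights such that $x_i+y_j+z_l\ge1$ whenever $\Gamma_{ijl}\ne0$.

**Lemma 3.8** *There are a basis $X_1,\dots,X_D$ of $\mathfrak g$ and numbers $\alpha_i,\beta_i\in[0,1]$ such that*

$$\beta_l\le\alpha_i+\alpha_j,\qquad\alpha_l\le\alpha_j,\qquad\beta_l\le\beta_j\tag{16}$$

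*whenever $X_l$ occurs in $[X_i,X_j]$, and $\theta:=\sum(\beta_i-\alpha_i)\ge D-r$. If $\mathfrak g$ is reductive, one can take $\theta=D-r/2$.*

*Proof.* In the reductive case take all $\beta_i=1$, with $\alpha_i=1/2$ on $\mathfrak s$ and $\alpha_i=0$ on $\mathfrak z$.

In general we use a uniqueness argument of the type introduced by Kempf [23]. A weighted basis defines a filtration, in which $F^s$ is spanned by the vectors of weight at most $s$. The constraints on the weights say that $\Gamma$ vanishes on $F_1^{s_1}\times F_2^{s_2}\times F_3^{s_3}$ when $s_1+s_2+s_3<1$. They therefore depend only on the three filtrations.

Among the triples of total weight $r$ choose one with the least sum of squared weights. It exists because there are finitely many possible supports for the array $\Gamma_{ijl}$, and its weights are at most $1$. It is unique. Indeed, any two filtrations of a space are split by a common basis, and in common bases the constraints are linear. The average of two different minimizers would be feasible and would have a smaller sum of squares.

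The minimizer is thus invariant under the adjoint group, complex conjugation and the exchange of the last two factors. So $F_2=F_3$ is the complexification of a flag of real ideals, and the same is true of the annihilators of $F_1$. Choose a real basis which splits both flags. Let $\alpha_i$ be its weights for $F_2$, and $1-\beta_i$ the weights of the dual basis for $F_1$. Then (16) holds, and $\theta=D-r+\sum\alpha_i$. □

For $SO(3)$ we take $\alpha_i=1/2$ and $\beta_i=1$, so $\theta=3/2$. In all cases it suffices to refute SETH under the assumption $\theta'<\theta$. Let the preprocessing time be $O((n/\epsilon)^L)$.

**Encoding a formula.** We split the variables as in Williams [24]. Given a $k$-CNF formula on $N$ variables, choose $n$ with $N=(2L+\theta-o(1))\log_2n$. Form two groups of $\lfloor L\log_2n\rfloor$ variables, whose assignments are denoted by $\mathsf a$ and $\mathsf b$, and a third group with the remaining variables. From now on constants may depend on $k$.

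Assignments of the third group are encoded by points $x\in\mathbb Z^D$. For each $i$ with $\beta_i>\alpha_i$ take the primes $\ell\le(\beta_i-\alpha_i-o(1))\ln n$. Let $x_i\bmod\ell$ encode $\lfloor\log_2\ell\rfloor$ variables through a fixed surjection. By the prime number theorem and the Chinese remainder theorem, the $o(1)$ terms can be chosen so that every assignment has a code with

$$0\le x_i\le n^{\beta_i-\alpha_i}e^{-\sqrt{\ln n}}\quad\text{for all }i.\tag{17}$$

Suppose that a literal is false exactly for the residues $x_i\bmod\ell$ in a set $A$. Associate with it the trigonometric polynomial

$$3\sum_{s\in A}\Big(\frac{\sin\pi(x_i-s)}{\ell\sin(\pi(x_i-s)/\ell)}\Big)^2.$$

It is nonnegative and vanishes at the integers which make the literal true. It is at least $1$ at every real $x_i$ whose nearest integer makes the literal false.

For each clause multiply the polynomials of its literals in the third group. Multiply also by the indicators that $\mathsf a$ does not satisfy the clause and that $\mathsf b$ does not satisfy it. There are $O(N^k)$ distinct clauses, so their sum has the form

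$$\Phi_{\mathsf a\mathsf b}(x)=\sum_{j=1}^mu_j(\mathsf a)\,v_j(\mathsf b)\cos(2\pi\nu_j\cdot x+\varphi_j),$$

where, after padding, $m=\lceil\log^Cn\rceil$, $|u_j|,|v_j|\le m$ and $|\nu_j|_\infty\le k$. Each nonzero coordinate of a $\nu_j$ has modulus at least $1/m$ and has an index $i$ with $\beta_i>\alpha_i$. We take $\varphi_j=0$ if $\nu_j=0$.

The function $\Phi_{\mathsf a\mathsf b}$ vanishes at the code of every satisfying extension of $(\mathsf a,\mathsf b)$. Conversely, any real $x$ with $\Phi_{\mathsf a\mathsf b}(x)<1$ rounds to such a code.

**Realizing one term.** Put $\gamma:=m^{-5}$ and let

$$P:=\Big\{\sum s_iX_i:|s_i|\le n^{-\alpha_i}\Big\},\qquad R:=\Big\{\sum s_iX_i:|s_i|\le n^{-\beta_i}\Big\}.$$

Identify $x$ with $X=\sum n^{-\beta_i}x_iX_i$, and define $\mu_j\in\mathfrak g^*$ by $\mu_j\cdot X=\nu_j\cdot x$. By (17) the codes lie in $\gamma^3P$. We choose sites $z_1,\dots,z_m$ well inside $Q_d$, at mutual distances at least $1/(Cm)$. Near each site we define a coordinate $Y$ and a phase.

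In case (a), the operators $T_g$ are left translations on $L^2(G)$, after multiplication of the patterns by a smooth positive function. Use the coordinate $\exp(Y)z_j$ and the phase $2\pi\mu_j\cdot Y$. By the Baker–Campbell–Hausdorff formula, $\log(\exp X\exp Y)-X-Y$ is the image of $[X,Y]$ under a bounded linear map which preserves all ideals. By (16) it lies in $Css'(P\cap R)$ when $X\in sP$, $Y\in s'P$ and $s,s'$ are small.

In case (b), identify $\mathfrak g$ with $\mathbb R^3$ so that $v_X(z)=X\times z$. Choose $z_j\perp\mu_j$, with radii $|z_j|\in[1/8,1/4]$ spaced at least $1/(Cm)$ apart. Use the coordinate $z_j+Y$ and the phase $2\pi\zeta_j\cdot Y$, where $\zeta_j:=\mu_j\times z_j/|z_j|^2$. Then $z_j\times\zeta_j=\mu_j$ and $|\zeta_j|\le Cn$.

In both cases, for $X\in\gamma^2P$ and $Y\in C\gamma P$, the map $\exp X$ moves $Y$ by an element of $C\gamma^2P$ and increases the phase by $2\pi\mu_j\cdot X+O(\gamma)$.

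Take a fixed smooth bump, rescaled to $Y\in\gamma P$ and normalized in $L^2$. Let $M_j$ be the bump times $\sqrt2\cos(\text{phase})$, and $I_j$ the bump times $\sqrt2\cos(\text{phase}+\varphi_j)$. If $\nu_j=0$, let both be the bump itself. A nonzero phase oscillates $n^{\Omega(1)}$ times across the bump. Hence

$$\langle T_{\exp X}I_j,M_j\rangle=\cos(2\pi\nu_j\cdot x+\varphi_j)+O(\gamma),\qquad X\in\gamma^2P.\tag{18}$$

**Confining the maximum.** We add a unit function $I_0$ supported at a constant distance from the sites. In case (a) it is a bump on $\exp(\gamma^2P/C)z_0$. In case (b) it is a sum of two bumps of equal norm and radius $\gamma^2n^{-1/2}/C$, centered at $(0.3,0,0)$ and $(0,0.4,0)$. The quantity $\langle T_gI_0,I_0\rangle$ is always at most $1$. It is at most $1/2$ for $g\notin\exp(\gamma^2P)$, and it is $1-O(\gamma)$ for $g\in\exp(\gamma^3P)$.

Set

$$I_{\mathsf a}:=I_0+m^{-2}\sum_ju_j(\mathsf a)I_j,\qquad M_{\mathsf b}:=I_0-m^{-2}\sum_jv_j(\mathsf b)M_j.$$

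Both differ from $I_0$ by $o(1)$ in norm. So $c(g)\le3/4$ for $g\notin\exp(\gamma^2P)$. For $X\in\gamma^2P$ different sites do not interact, and (18) gives

$$c(\exp X)=\langle T_{\exp X}I_0,I_0\rangle-m^{-4}\big(\Phi_{\mathsf a\mathsf b}(x)+o(1)\big).\tag{19}$$

All these functions vary on scales at least $1/(nm^C)$. We may therefore replace them by patterns with $nm^{C'}$ pixels on a side, with an $L^2$ error $o(m^{-4})$.

**Conclusion.** Take $\epsilon:=m^{-4}/4$. Preprocess every $I_{\mathsf a}$ and every $M_{\mathsf b}$, and match every pair. If $(\mathsf a,\mathsf b)$ has a satisfying extension, then $c^*\ge1-o(m^{-4})$. By (19), any $\epsilon$-solution is then a map $\exp X$ with $X\in\gamma^2P$ and $\Phi_{\mathsf a\mathsf b}(x)<1$. It yields a satisfying assignment, which we check directly.

The total time is $n^{2L+\theta'+o(1)}$. This is $O(2^{(1-\eta)N})$ for some $\eta>0$ independent of $k$, contrary to SETH. □

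## 4 Discussion

The MSC was designed to replace a product of layer sizes by a sum. For a semisimple group, split into a coarse and a fine layer, this can be achieved on arbitrary patterns together with a global additive guarantee. The algorithm is not the original circuit. It retains the progressive culling of candidates, but its test provably keeps a near-optimal one. No assumption is made about clutter, smoothness or uniqueness of the match.

The saving comes from non-commutativity. Under SETH, for a group acting on itself, the matching time can be reduced by a power of $n$ exactly when the Lie algebra is not abelian, and the best reduction in the exponent lies between $r/2$ and $r$. For a semisimple group acting on itself, and for rotations of a volume, no decomposition into more layers can improve on the square root while keeping the guarantee.

The results have three limitations. The power of $\epsilon^{-1}\log n$ in our analysis is large, and we make no claim about speed at practical image sizes. For groups which are not reductive we have not closed the gap between $r/2$ and $r$. Finally, a particular action can be easier than the action of the group on itself. In particular, Theorem 2.3 does not show that the exponent $4$ is optimal for projective maps of the plane.
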